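# A MAJORIZING MEASURE THEOREM WITH CONSTANT ONE FOR GAUSSIAN FIELDS WITH VAPNIK–CHERVONENKIS KERNELS

Claude

*Autonomous unpublished manuscript*

We consider Gaussian fields given by white noise integrals of kernels from a VC-subgraph class. One deterministic convex program over majorizing measures gives the mean of the maximum and its upper quantiles at all levels $e^{-x}$, $x\ge1$. The error is additive: it is at most the largest standard deviation of the field times a constant depending only on the VC dimension. For classes of sets, such an estimate holds for all noise intensities if and only if the class is VC. The formula extends to sums of i.i.d. bounded centered VC fields in a zone of moderate deviations, and it gives the exact constant in Gaussian laws of the iterated logarithm over VC classes.

*Key words:* Majorizing measures, generic chaining, Gaussian fields, VC classes, tail of distribution, second moment method, law of the iterated logarithm.

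*Mathematics Subject Classification (2020):* primary 60G15; secondary 60G70; 60E15; 60F15.

## 1. Introduction. Notations. Statement of problem.

Let $(\mathcal X,\nu)$ be a $\sigma$-finite measure space, with norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$ in $L^2(\nu)$. Let $W$ be the Gaussian white noise, ${\bf E}W(f)W(g)=\langle f,g\rangle$. On a finite or countable set $T$ consider the field

$$\xi(t)=b(t)+W(f_t),\qquad \|f_t\|\le\sigma,$$

where $b$ is an arbitrary non-random function. Put

$$Q(u)={\bf P}\Big(\sup_{t\in T}\xi(t)>u\Big),\qquad q(x)=\inf\{u:\ Q(u)\le e^{-x}\}.$$

Throughout, the kernels form a *VC-subgraph class of dimension at most $V$*: the sets $\{(y,r):r<f_t(y)\}$ shatter no $V+1$ points of $\mathcal X\times\mathbb R$. Examples are semialgebraic families, and the kernels $c_t1_{A_t}$ with arbitrary numbers $c_t$ and sets $A_t$ from a VC class, such as boxes, balls, the root paths of any tree, or sets of bounded cardinality. We assume no stationarity, no square integrable envelope and no bound on the size of $T$.

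**The problem is to compute $q(x)$ and ${\bf E}\sup\xi$ through majorizing measures without losing a constant factor.**

A *pair* $(\mu,\theta)$ consists of a finitely supported probability measure $\mu$ on $T$ and measurable functions $\theta_s:\mathcal X\to[0,\infty)$ with $\theta_sf_s\in L^2(\nu)$. Its *value* and its *energy* are

$${\rm val}(\mu,\theta)=\sum_s\mu(s)\Big(b(s)+\int\theta_sf_s^2\,d\nu\Big),$$

$${\rm en}(\mu,\theta)=\sup_{t\in T}\ \sum_s\mu(s)\exp\Big(\frac12\int\theta_s^2\,\min(f_s^2,f_t^2)\,d\nu\Big).$$

Define

$$\gamma(x)=\sup\{{\rm val}(\mu,\theta):\ {\rm en}(\mu,\theta)\le e^x\}.\tag{1}$$

In the variables $\mu(s)$ and $\mu(s)\theta_s$ this is a convex program. We prove that

$$|q(x)-\gamma(x)|\le C(V)\,\sigma\qquad\text{for all }x\ge1.$$

Ostrovsky and Rogover [16] sought exponentially exact tail bounds in terms of majorizing measures, for general fields with exponential moments. Their bound has the form $N\exp(-\phi^*(u))$, where $N$ is a covering number, and its exactness is shown when $\log N$ is negligible against $\phi^*(u)$. We work with a narrower class of fields, but we also cover the levels at which the entropy competes with the one-point tail.

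The theorem of Fernique [8] and Talagrand [19] describes ${\bf E}\sup\xi$ for every centered Gaussian field up to a universal factor. Its convex programming form [4] and its rate-distortion form [13] also lose a factor. Exact leading constants are known for particular geometries: locally stationary fields [17], generalized random energy models [5], their non-hierarchical version [3], and log-correlated fields [7]. Several of these results are more precise than $O(\sigma)$ in their own setting. The closest antecedent of (1) is the finite system of entropy constraints of Bolthausen and Kistler [3].

The proof borrows several ideas. The lower bound for $q$ is a truncated second moment argument; for set systems, the untruncated second moment appears in [1]. Points are sorted by their frequency under $\mu$, as in the work on spread families of bounded VC dimension [9]; see also [2], [18]. The upper bound uses the nested soft maximum of [14], and the stability of a soft maximum under small perturbations, as in [15].

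## 2. Auxiliary facts.

The letters $C,C_i,B,D,D_1$ denote constants depending only on $V$; the value of $C$ may change from line to line. For measurable $G\ge0$ we write $[f]_G=f\,1\{|f|\le G\}$.

**1.** There is $D\ge1$ with the following properties for all $\eta\in(0,1]$.

- If $G\in L^2$, then $T$ splits into at most $(2/\eta)^D$ classes, on each of which the functions $[f_t]_G$ have diameter at most $\eta\|G\|$.
- For any $G$ and any $h\in L^2$, the same holds for the functions $h\,1\{|f_t|\ge G\}$, with diameter $\eta\|h\|$.

Indeed, the sets $\{|f_t|\le G\}$ and $\{|f_t|\ge G\}$ form VC classes, and the functions $f_t$ clipped to $[-G,G]$ form a VC-subgraph class with envelope $G$. All these dimensions are bounded in terms of $V$, so the uniform entropy bound [20, Theorem 2.6.7] applies.

We fix $D$ and put $\alpha=1/(6D+6)$.

**2.** Let $S\subset T$ be finite, $\|h\|\le r$, and $\zeta=\max_{t\in S}|W(h\,1\{|f_t|\ge G\})|$. Then

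$${\bf E}\zeta\le Cr,\qquad {\bf E}e^{2\zeta}\le e^{C(r+r^2)},\tag{2}$$

$${\bf E}e^{-\zeta}\ge\exp(-Cr^{1-6\alpha})\qquad\text{if }r\ge1.\tag{3}$$

The bounds (2) follow from Fact 1, Dudley's inequality and Gaussian concentration. Under the entropy bound of Fact 1, Talagrand's small ball estimate [12, Chapter 7] gives ${\bf P}(\zeta\le\eta r)\ge\exp(-C\eta^{-D})$ for $0<\eta\le1$. The choice $\eta=r^{-1/(D+1)}$ yields (3).

**3.** By the Gaussian isoperimetric inequality [12],

$$Q(u)\le p\le\tfrac12\quad\Longrightarrow\quad Q(u+r\sigma)\le p\,e^{-r^2/2},\qquad r\ge0.\tag{4}$$

We also use Hargé's inequality [11]. If $g$ is a standard Gaussian vector, $\varphi$ is convex, and $\psi$ is even and log-concave, then

$${\bf E}[\varphi(g)\psi(g)]\le{\bf E}\varphi(g)\,{\bf E}\psi(g).\tag{5}$$

For the rest of this section $\sigma=1$, the number $x\ge1$ is fixed, and $x_j=2^jx$ for $j\ge0$. Given a probability measure $\mu$ with finite support $S$, put

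$$\bar f=\Big(\sum_s\mu(s)f_s^2\Big)^{1/2},\qquad F_j=e^{x_j/2}\bar f,\qquad F_{-1}=0.$$

Then $\|F_j\|\le e^{x_j/2}$. For $s\in S$, the *layers*

$$L_j(s)=\{F_{j-1}<|f_s|\le F_j\},\qquad j\ge0,$$

partition $\{f_s\ne0\}$, and only finitely many of them are non-empty.

Call a pair *regular* if, for all $j\ge0$, $r\ge1$ and $0\le G\le F_j$ with $\|G\|\le r$,

$$\sum_s\mu(s)\exp\Big(\tfrac12\big\|(\theta_s\wedge x_j^2)[f_s]_G\big\|^2\Big)\le e^x(2rx_j)^{D_1}.\tag{6}$$

The constant $D_1$ is taken large enough for the next two lemmas.

**Lemma 1.** *Every pair of energy at most $e^x$ is regular.*

**Proof.** Split $S$ into at most $(2rx_j^4)^D$ classes on which $[f_s]_G$ has diameter at most $x_j^{-4}$. If $s,t$ lie in one class, then

$$[f_s]_G^2\le\min(f_s^2,f_t^2)+\big|[f_s]_G^2-[f_t]_G^2\big|,$$

and the last term has integral at most $2x_j^{-4}$. The energy bound at one point $t$ of the class shows that this class contributes at most $e^{x+1}$ to (6). ∎

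For finite $T_0\subset T$, let $q_{T_0}(x)$ be the quantile of the maximum over $T_0$.

**Lemma 2.** *For every finite $T_0$ there is a regular pair of value at least $q_{T_0}(x)-C$.*

**Proof.** *Step 1. The measure.* Let $\hat{\bf P}$ be ${\bf P}$ conditioned on $\{\max_{T_0}\xi\ge q_{T_0}(x)\}$. Then $\hat{\bf P}\le e^x{\bf P}$. Let $\tau$ be the first maximizer of $\xi$ on $T_0$, let $\mu$ be its law under $\hat{\bf P}$, and let $S$ be the support of $\mu$.

Choose $n$ with $x_n\ge\log|S|$. By Fact 1 there are successively finer partitions $\mathcal P_{-1}=\{S\},\mathcal P_0,\dots,\mathcal P_n$ such that $\mathcal P_n$ consists of singletons and, for $0\le i\le n$,

- $\log|\mathcal P_i|\le Cx_i$;
- the functions $[f_s]_{F_i}$ have diameter at most $e^{-x_i}$ on each cell of $\mathcal P_i$.

Write $\mathcal P_i(s)$ for the cell containing $s$.

*Step 2. A stable substitute for the maximizer.* Let $z\in\mathbb R^S$ and $\emptyset\ne U\subset S$. On the cells meeting $U$ define

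$$\Phi_n(\{s\})=z_s,\qquad \Phi_{i-1}(c)=x_i^{-2}\log\sum_{c'}\exp\big(x_i^2\Phi_i(c')\big),$$

where $c'$ runs over the cells of $\mathcal P_i$ that lie in $c$ and meet $U$. Abbreviate $\Phi_i(s)=\Phi_i(\mathcal P_i(s))$. The numbers

$$p^U_s(z)=\exp\sum_{i=0}^nx_i^2\big(\Phi_i(s)-\Phi_{i-1}(s)\big),\qquad s\in U,$$

form a probability distribution, obtained by choosing the cells one after another. It has three properties.

First, for $U=S$ we have $p^S=\nabla\Phi_{-1}$ and $\Phi_{-1}\ge\max z$. Each choice of a cell lowers the mean of $\Phi$ by $x_i^{-2}$ times the entropy of that choice. Hence

$$\sum_sp_s^S(z)z_s\ge\max z-\sum_ix_i^{-2}\log|\mathcal P_i|\ge\max z-C.\tag{7}$$

Second, summation by parts gives

$$\log p^U_s=x_n^2z_s-x_0^2\Phi_{-1}-\sum_{i=0}^{n-1}(x_{i+1}^2-x_i^2)\Phi_i(s).$$

Every $\Phi_i$ increases with $U$, so

$$p^S_s\le p^U_s,\qquad s\in U.\tag{8}$$

Third, replace $z$ by $z+w$. The increments of $\Phi_i(s)$ and $\Phi_{i-1}(s)$ both lie between the minimum and the maximum of $w$ on $U\cap\mathcal P_{i-1}(s)$. Thus

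$$p^U_s(z+w)\le p^U_s(z)\exp\sum_{i=0}^nx_i^2\,{\rm osc}\big(w;\,U\cap\mathcal P_{i-1}(s)\big).\tag{9}$$

*Step 3. The functions $\theta_s$.* Take $U=S$ and consider

$$a\mapsto\hat{\bf E}\,\Phi_{-1}(\xi+a)-\sum_s\mu(s)a_s,\qquad a\in\mathbb R^S.$$

This function does not change when a constant is added to $a$. It is coercive modulo constants, since $\Phi_{-1}(z)\ge\max z$ and $\mu>0$ on $S$. At a minimizer $a$, the random weights $p_s=p_s^S(\xi+a)$ satisfy $\hat{\bf E}p_s=\mu(s)$.

Define $g_s\in L^2$ by $\mu(s)\langle g_s,h\rangle=\hat{\bf E}[p_sW(h)]$ for all $h\in L^2$. Put $\theta_s=(g_s/f_s)_+$ on $\{f_s\ne0\}$, and $\theta_s=0$ elsewhere. By (7),

$${\rm val}(\mu,\theta)\ge\hat{\bf E}\sum_sp_s\xi(s)\ge\hat{\bf E}\big(\xi(\tau)+a_\tau\big)-\sum_s\mu(s)a_s-C\ge q_{T_0}(x)-C.$$

*Step 4. Regularity.* Fix $j,r,G$ as in (6). Put $h_s=(\theta_s\wedge x_j^2)[f_s]_G$ and $w_s(t)=\langle h_s,f_t\rangle$. Since $\langle g_s,h_s\rangle\ge\|h_s\|^2$, Jensen's inequality and the Cameron–Martin formula give

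$$\mu(s)e^{\|h_s\|^2/2}\le\hat{\bf E}\big[p_se^{W(h_s)-\|h_s\|^2/2}\big]\le e^x\,{\bf E}\,p^S_s(\xi+a+w_s).\tag{10}$$

We have $\|h_s\|\le x_j^2$ and $|h_s|\le x_j^2G$. The latter bound implies

$$|\langle h_s,f_t-[f_t]_{G'}\rangle|\le x_j^2/\kappa\qquad\text{whenever }G'\ge\kappa G.\tag{11}$$

Take $\kappa=x_j^4$, and split $S$ into at most $(2r\kappa^2)^D$ classes $U$ on which $[f_t]_{\kappa G}$ has diameter at most $1/\kappa$. By (11), ${\rm osc}(w_s;U)\le3x_j^{-2}$.

For $i\ge j+1$ we have $F_i\ge e^{x_i/4}G$. So (11) also shows that the oscillation of $w_s$ on a cell of $\mathcal P_i$ is at most $3x_i^2e^{-x_i/4}$.

The sum in (9) is therefore at most

$$3x_j^{-2}\sum_{i\le j+1}x_i^2+3\sum_{i\ge j+2}x_i^2x_{i-1}^2e^{-x_{i-1}/4}\le C.$$

By (8)–(10), each class $U$ satisfies

$$\sum_{s\in U}\mu(s)e^{\|h_s\|^2/2}\le Ce^x\,{\bf E}\sum_{s\in U}p^U_s(\xi+a)=Ce^x.$$

Summing over the classes gives (6). ∎

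We next remove the polynomial factor in (6) at a bounded cost in value. For $s\in S$ and $t\in T$ let

$$K_j=K_j(s,t)=L_j(s)\cap\{|f_s|\le x_j^5|f_t|\}.$$

Let $J=J(s,t)$ be the largest $j$ such that $x_j\ge B$ and $\|f_s1_{K_j}\|>x_j^{-5}$. If there is no such $j$, put $J=-1$. The constant $B$ is chosen in the following proof.

**Lemma 3.** *Let $(\mu,\theta)$ be regular. There is a pair $(\mu,\theta')$ with the following properties, where $m_s=\theta'_sf_s$ and $m_{s,j}=m_s1_{L_j(s)}$.*

*(a) ${\rm val}(\mu,\theta')\ge{\rm val}(\mu,\theta)-C$.*

*(b) $\theta'_s\le x_j^2$ on $L_j(s)$, $\|m_{s,j}\|^2\le Cx_j$, and $m_{s,j}=0$ when $x_j<B$.*

*(c) Put $I(s,t)=0$ if $J=-1$, and otherwise*

$$I(s,t)=\tfrac12\sum_{j\le J}\|m_s1_{K_j}\|^2+x_J^{1/2-2\alpha}.$$

*Then $\sum_s\mu(s)e^{I(s,t)}\le1+e^x/10$ for every $t\in T$.*

*(d) ${\rm en}(\mu,\theta')\le e^x$.*

**Proof.** *Step 1. Construction.* Condition (6) with $j=k$ and $G=F_k$ gives

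$$\sum_s\mu(s)\exp\Big(\tfrac12\|(\theta_s\wedge x_k^2)[f_s]_{F_k}\|^2\Big)\le e^{C_1x_k}.\tag{12}$$

First replace $\theta_s$ by $\theta_s\wedge x_j^2$ on $L_j(s)$. For every number $\theta\ge0$,

$$\theta-\theta\wedge x_j^2=\sum_{k>j}\big(\theta\wedge x_k^2-\theta\wedge x_{k-1}^2\big)\le\sum_{k>j}\frac{(\theta\wedge x_k^2)^2}{x_{k-1}^2}.$$

By (12) and Jensen's inequality, the value drops by at most $\sum_{k\ge1}2C_1x_k/x_{k-1}^2\le C$.

Let $h_{s,j}=(\theta_s\wedge x_j^2)f_s1_{L_j(s)}$. This piece contributes at most $\mu(s)\|h_{s,j}\|$ to the value. Put $C_2=4(C_1+1)$ and $\varepsilon_j=x_j^{-1/2-\alpha}$, and define $\theta'$ by

$$m_{s,j}=(1-\varepsilon_j)\,h_{s,j}\,1\{\|h_{s,j}\|^2\le C_2x_j,\ x_j\ge B\}.$$

By (12) and the inequality $r\le e^{r^2/4}$, the pieces with $\|h_{s,j}\|^2>C_2x_j$ cost at most $\sum_je^{-x_j}$. The other changes cost at most

$$\sum_j\varepsilon_j\sqrt{C_2x_j}+\sum_{x_j<B}\sqrt{C_2x_j}\le C(1+\sqrt B).$$

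This proves (a) and (b), once $B$ is fixed.

*Step 2. Proof of (c).* Fix $t$, and $j$ with $x_j\ge B$. We claim that

$$\mu\{s:J(s,t)=j\}\le e^x\,x_j^{20}e^{-x_j/2}.\tag{13}$$

For $j=0$ the right side exceeds $1$. For $j\ge1$, Markov's inequality gives $\mu\{s:|f_s(y)|>F_{j-1}(y)\}\le e^{-x_j/2}$ at every $y$. Hence

$$\sum_s\mu(s)\|f_s1_{K_j}\|^2\le x_j^{10}e^{-x_j/2}\|f_t\|^2,$$

and a second use of Markov's inequality gives (13).

Put $A(s)=\frac12\sum_{i\le j}\|h_{s,i}1_{K_i}\|^2$. Condition (6) with $G=F_j\wedge x_j^5|f_t|$ gives

$$\sum_s\mu(s)e^{A(s)}\le e^x(2x_j^6)^{D_1}.\tag{14}$$

If $J(s,t)=j$, then $I(s,t)\le(1-\varepsilon_j)A(s)+x_j^{1/2-2\alpha}$. Use (14) where $A(s)\ge x_j/4$, and (13) elsewhere:

$$\sum_{s:\,J=j}\mu(s)e^{I(s,t)}\le e^x\exp\big(x_j^{1/2-2\alpha}\big)\Big[(2x_j^6)^{D_1}\exp\big(-\tfrac14x_j^{1/2-\alpha}\big)+x_j^{20}e^{-x_j/4}\Big].$$

For $B$ large enough, independently of $x$, the sum of these bounds over $x_j\ge B$ is at most $e^x/10$. The terms with $J=-1$ add at most $1$.

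*Step 3. Proof of (d).* Let $x_j\ge B$. The integral of $(\theta'_s)^2\min(f_s^2,f_t^2)$ over $L_j(s)\setminus K_j$ is at most $x_j^4x_j^{-10}$. The same bound holds over $K_j$ if $j>J$. Enlarge $B$ so that $\sum_{x_j\ge B}x_j^{-6}\le1/10$. Then (c) and $x\ge1$ give

$${\rm en}(\mu,\theta')\le e^{1/10}(1+e^x/10)\le e^x.\qquad∎$$

**Lemma 4.** *For the pair $(\mu,\theta')$ of Lemma 3 there are random variables $\rho_s\ge0$, $s\in S$, such that for all $s,t\in S$*

$${\bf E}\rho_s=1,\qquad{\bf E}[\rho_sW(f_s)]=\langle m_s,f_s\rangle,\qquad{\bf E}[\rho_s\rho_t]\le Ce^{I(s,t)}.$$

**Proof.** *Step 1. The densities.* We treat $W$ and the elements of $L^2$ as linear functionals; only finitely many of their values occur below. For such a functional $y$ and a set $R\subset\mathcal X$, put $y_R(h)=y(h1_R)$. Let ${\bf E}^R$ denote integration over $W_R$, with the rest of the noise fixed.

Introduce the seminorms

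$$N_{s,j}(y)=\max_{t\in S}|y(m_s1_{K_j(s,t)})|,\qquad N_s=\sum_jN_{s,j},$$

and the functions

$$\rho_{s,j}(y)=Z_{s,j}^{-1}\exp\Big(y(m_{s,j})-\tfrac12\|m_{s,j}\|^2-N_{s,j}(y-m_s)\Big),\qquad Z_{s,j}={\bf E}e^{-N_{s,j}(W)}.$$

Let $\rho_s=\prod_j\rho_{s,j}$, evaluated at $W$. The factors are independent and have mean $1$. Under $\rho_s{\bf P}$, the law of $W-m_s$ has an even log-concave density, proportional to $e^{-N_s}$, with respect to the law of $W$. This gives the first two assertions. By (3) and Lemma 3(b),

$$\log(1/Z_{s,j})\le Cx_j^{1/2-3\alpha}.\tag{15}$$

Let $(\rho,N,m)$ stand for $(\rho_s,N_s,m_s)$ or for $(\rho_{s,j},N_{s,j},m_{s,j})$. Since $K_j(s,s)=L_j(s)$, we have $|y(m)|\le N(y)$. Therefore $|\log\rho(y)-\log\rho(y')|\le2N(y-y')$. Replacing $W_R$ by an independent copy and using Jensen's inequality, we get

$$\rho\le\exp\big(2N(W_R)+2{\bf E}N(W_R)\big)\,{\bf E}^R\rho.\tag{16}$$

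By (5), for any seminorm $N'$,

$${\bf E}\big[\rho\,e^{N'(W)}\big]\le e^{N'(m)}\,{\bf E}e^{N'(W)}.\tag{17}$$

*Step 2. The negligible parts of the overlap.* Fix $s,t\in S$ and put $R_j=L_j(s)\setminus K_j$. On $R_j$ we have $|f_t|<x_j^{-5}|f_s|\le F_j$, so only the layers $L_i(t)$ with $i\le j$ meet $R_j$. Consequently

$$\sum_i\|m_{t,i}1_{R_j}\|\le2x_j^{-3},\qquad\int_{R_j}|m_sm_t|\,d\nu\le x_j^{-1}.\tag{18}$$

For $j>J$ we claim that

$$\|m_s1_{K_j}\|\le x_j^{-3},\qquad\int_{K_j}|m_sm_t|\,d\nu\le Cx_j^{-1}.\tag{19}$$

The first bound follows from the definition of $J$ and Lemma 3(b). In the second, the layers $L_i(t)$ with $i\le j+1$ contribute at most $x_j^{-3}x_{j+1}^2$. For $i\ge j+2$ we have $|f_s|\le e^{-x_i/8}|f_t|$ on $L_j(s)\cap L_i(t)$, so these layers contribute at most $\sum_{i\ge j+2}x_j^2x_i^2e^{-x_i/8}\le C/x_j$.

Let $\zeta$ be either $N_t(W_{R_j})$ with any $j$, or $N_s(W_{K_j})$ with $j>J$. By (2), (18), (19) and the independence of disjoint layers,

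$${\bf E}\zeta\le C/x_j,\qquad{\bf E}e^{2\zeta}\le e^{C/x_j}.\tag{20}$$

*Step 3. The second moment.* Apply (16) to $\rho_t$ and $R=\bigcup_jR_j$. By (20),

$${\bf E}[\rho_s\rho_t]\le C\,{\bf E}\Big[({\bf E}^R\rho_t)\prod_j\Xi_j\Big],\qquad\Xi_j={\bf E}^{R_j}\big[\rho_{s,j}\,e^{2N_t(W_{R_j})}\big].$$

Let $j\le J$. The inequality $N_{s,j}(W-m_s)\ge W(m_s1_{K_j})-\|m_s1_{K_j}\|^2$ gives

$$\rho_{s,j}\le Z_{s,j}^{-1}\,e^{\|m_s1_{K_j}\|^2/2}\,\exp\Big(W(m_s1_{R_j})-\tfrac12\|m_s1_{R_j}\|^2\Big).$$

By the Cameron–Martin formula, (18) and (20),

$$\Xi_j\le Z_{s,j}^{-1}\exp\Big(\tfrac12\|m_s1_{K_j}\|^2+C/x_j\Big).$$

By (15), the product of these bounds over $j\le J$ is at most $Ce^{I(s,t)}$.

Let $j>J$. Apply (16) to $\rho_{s,j}$ and the set $K_j$, and then use (17), (18) and (20):

$$\Xi_j\le e^{2N_s(W_{K_j})+C/x_j}\,{\bf E}\big[\rho_{s,j}e^{2N_t(W_{R_j})}\big]\le e^{2N_s(W_{K_j})+C/x_j}.$$

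These bounds do not involve $W_R$. Hence

$${\bf E}[\rho_s\rho_t]\le Ce^{I(s,t)}\,{\bf E}\Big[\rho_t\exp\Big(2\sum_{j>J}N_s(W_{K_j})\Big)\Big].$$

The last expectation is at most $C$ by (17), (19) and (20). ∎

## 3. Main result.

**Theorem 1.** *Let $\xi(t)=b(t)+W(f_t)$, where $T$ is at most countable, $\|f_t\|\le\sigma$, and $\{f_t\}$ is a VC-subgraph class of dimension at most $V$. There is a constant $C$ depending only on $V$ such that for all $x\ge1$*

$$\gamma(x)-C\sigma\le q(x)\le\gamma(x)+C\sigma.\tag{21}$$

*Moreover,*

$$\gamma(1)-C\sigma\le{\bf E}\sup_{t\in T}\xi(t)\le\gamma(1)+C\sigma.\tag{22}$$

*The value $+\infty$ is allowed in both statements.*

**Proof.** Multiplying $b$ and $f$ by a positive number and dividing $\theta$ by it preserves the energy and rescales the value. So we may take $\sigma=1$. Note also that $q(x)$ is the supremum of $q_{T_0}(x)$ over finite $T_0\subset T$.

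*Step 1.* Let $T_0$ be finite. Lemma 2 and parts (a), (d) of Lemma 3 give a pair of energy at most $e^x$ and value at least $q_{T_0}(x)-C$. Thus $q(x)\le\gamma(x)+C$.

*Step 2.* Suppose $q(x)<\infty$, and take a pair $(\mu,\theta)$ of energy at most $e^x$. It is regular by Lemma 1, so Lemmas 3 and 4 apply. Put $H=\sum_s\mu(s)\rho_s$ and $M=\sup_T\xi$. Then ${\bf E}H=1$, and ${\bf E}H^2\le Ce^x$ by Lemma 3(c). By (4), ${\bf E}(M-q(x))_+^2\le2e^{-x}$. Therefore

$${\rm val}(\mu,\theta')=\sum_s\mu(s){\bf E}[\rho_s\xi(s)]\le{\bf E}[HM]\le q(x)+\big(Ce^x\cdot2e^{-x}\big)^{1/2}.$$

With Lemma 3(a), this gives $\gamma(x)\le q(x)+C$.

*Step 3.* Gaussian concentration gives $q(1)\le{\bf E}M+\sqrt2$, and (4) gives ${\bf E}M\le q(1)+1$. So (22) follows from (21). ∎

In particular, ${\bf E}\sup\xi/\gamma(1)\to1$ along any sequence of fields with bounded $V$ for which ${\bf E}\sup\xi$ is finite and $\sigma=o({\bf E}\sup\xi)$.

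**Corollary 1.** *Put $\Gamma(u)=\sup\{1/{\rm en}(\mu,\theta):{\rm val}(\mu,\theta)>u\}$, with $\sup\emptyset=0$. Under the conditions of Theorem 1, for every real $u$,*

$$e^{-1}\,\Gamma(u+C\sigma)\le Q(u)\le e\,\Gamma(u-C\sigma).$$

**Proof.** Take a pair of value greater than $u+C\sigma$, and let $x=\max(1,\log{\rm en})$. Then $q(x)>u$ by (21), so $Q(u)>e^{-x}\ge1/(e\cdot{\rm en})$.

Conversely, let $x\ge1$ and $e^{-x}<Q(u)$. Then $q(x)>u$, so $\gamma(x)>u-C\sigma$ and $\Gamma(u-C\sigma)\ge e^{-x}$. Hence $\Gamma(u-C\sigma)\ge\min(Q(u),1/e)\ge Q(u)/e$. ∎

An error of order $\sigma$ in (22) is unavoidable for this functional: a single centered variable of variance $\sigma^2$ has $\gamma(1)=\sqrt2\,\sigma$. For indicator kernels, the VC condition is also necessary.

**Corollary 2.** *Let $\mathcal A$ be a class of measurable sets. The estimate (22) for the fields $W(1_A)$ holds with one constant, for all finite measures $\nu$ and all finite subclasses of $\mathcal A$, if and only if $\mathcal A$ is a VC class.*

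**Proof.** Sufficiency is Theorem 1. Suppose that $\mathcal A$ shatters $n$ points. Let $\nu$ be the uniform probability on them, and take a subclass realizing all the traces. Then $\sigma=1$ and ${\bf E}\sup\xi=\sqrt{n/2\pi}$.

For a pair of energy at most $e$, the constraint at a set containing all $n$ points gives $\sum_s\mu(s)\|\theta_sf_s\|^2\le2$. Hence $\gamma(1)\le\sqrt2$, and (22) bounds $n$. ∎

## 4. Exponential bounds for the sums of random fields.

Now let $\nu$ be a probability measure, and let $X_1,X_2,\dots$ be independent with law $\nu$. Put

$$\eta_n(t)=n^{-1/2}\sum_{i=1}^nf_t(X_i),\qquad Q_n(u)={\bf P}\Big(\sup_t\eta_n(t)>u\Big).$$

Let $q_n(x)$ be the corresponding quantile. The quantities $Q,q,\gamma$ refer to the same kernels, with $b=0$.

**Theorem 2.** *Let $\{f_t\}$ be an at most countable VC-subgraph class of dimension at most $V$, with $\int f_t\,d\nu=0$, $|f_t|\le1$ and $\|f_t\|\le\sigma\le1$. If $x\ge1$ and $(x+\log n)^7\le n\sigma^2$, then*

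$$|q_n(x)-\gamma(x)|\le C(V)\,\sigma.$$

We transfer Theorem 1 by Lindeberg's method with a soft maximum; compare [6]. The exponent $7$ is not claimed to be optimal.

**Proof.** It suffices to show that $|q_n(x)-q(x)|\le C\sigma$. If $n$ is bounded in terms of $V$, then so are both quantiles and $1/\sigma$. We may therefore take $n$ large. Put $\Lambda=x+\log n$ and $\beta=\Lambda/\sigma\le\sqrt n$.

*Step 1.* By Fact 1 there is a $1/n$-net $T_0$ with $|T_0|\le(2n)^D$. Talagrand's inequality for VC-type classes [10] states the following. For centered functions bounded by $2$, with polynomial uniform entropy and $L^2$ norms at most $\delta<1/2$, the empirical process is bounded by

$$C\big(\delta\sqrt\ell+\ell/\sqrt n\big),\qquad\ell=r+\log(1/\delta),$$

with probability at least $1-e^{-r}$.

Apply this to the differences between the kernels and their net points. Outside an event of probability $e^{-\Lambda}$,

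$$\sup_T\eta_n\le\max_{T_0}\eta_n+C\sigma.$$

The same holds for $\xi$, by Dudley's inequality and Gaussian concentration.

*Step 2.* Fix $u$. For $z\in\mathbb R^{T_0}$ put

$$p_t(z)=\frac{e^{\beta(z_t-u)}}{1+\sum_se^{\beta(z_s-u)}},\qquad\Psi(z)=\sum_tp_t(z).$$

Differentiation and Jensen's inequality give, for $0\le r\le1$,

$$\Big|\frac{d^3}{dr^3}\Psi(z+ry)\Big|\le C\beta^3\sum_tp_t(z+ry)|y_t|^3,$$

$$p_t(z+ry)\le p_t(z)\exp\Big(\beta|y_t|+\beta\Big|\sum_sp_s(z)y_s\Big|\Big).$$

Let $y$ be $(n^{-1/2}f_t(X_1))_{t\in T_0}$, or the centered Gaussian vector with the same covariance. The expected absolute remainder in the second order expansion of $\Psi(z+y)$ is then at most

$$C\beta^3\sigma^2n^{-3/2}\,\Psi(z)\le\frac{C\,\Psi(z)}{n\sqrt\Lambda}.$$

Also $\Psi(z+y)\ge\Psi(z)e^{-\beta|\bar y|}$, where $\bar y=\sum_tp_t(z)y_t/\Psi(z)$. This gives ${\bf E}\Psi(z+y)\ge\Psi(z)/e$. Replacing the summands one at a time, we obtain

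$$\big|\log{\bf E}\Psi(\eta_n)-\log{\bf E}\Psi(\xi)\big|\le C/\sqrt\Lambda.$$

*Step 3.* We have $\Psi(z)\ge1-e^{-\Lambda}$ if $\max z\ge u+\sigma$, and $\Psi(z)\le e^{-\Lambda}$ if $\max z\le u-C\sigma$. Since $e^{-\Lambda}=e^{-x}/n$, for large $n$ and all $v$,

$$Q_n(v+C\sigma)\le1.1\,Q(v)+0.1\,e^{-x},\qquad Q(v+C\sigma)\le1.1\,Q_n(v)+0.1\,e^{-x}.$$

In the first inequality take $v=q(x)+\sigma$ and use (4). This gives $q_n(x)\le q(x)+C\sigma$.

In the second take $v=q_n(x)$. The right side is at most $1.2e^{-x}<1/2$, so (4) with $r=1$ gives $q(x)\le q_n(x)+C\sigma$. ∎

## 5. Examples.

**A. Independent variables.** Let $\xi(t)=b(t)+\sigma_tg_t$, with independent standard Gaussian $g_t$ and $0\le\sigma_t\le\sigma$. The kernels have disjoint supports, so

$${\rm en}(\mu,\theta)=1+\max_t\mu(t)\big(e^{\theta_t^2\sigma_t^2/2}-1\big).$$

Therefore

$$\gamma(x)=\sup_\mu\sum_t\mu(t)\Big[b(t)+\sigma_t\sqrt{2\log\Big(1+\frac{e^x-1}{\mu(t)}\Big)}\,\Big].$$

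By Theorem 1, this equals $q(x)$ up to an absolute constant times $\sigma$, for arbitrary means and all $x\ge1$.

**B. Homogeneous systems of sets.** Let $\{A_t\}$ be distinct subsets of a finite set, of VC dimension at most $V$, and let $\xi(t)=W(1_{A_t})$. Suppose that a group of permutations preserves $\nu$ and the family, and acts transitively on the pairs $(t,y)$ with $y\in A_t$. Put $\sigma^2=\nu(A_t)>0$.

Average the variables $\mu(s)$ and $\mu(s)\theta_s$ over the group. This keeps the value and, by convexity, does not increase the energy. So $\mu$ may be taken uniform and $\theta$ constant. Theorem 1 becomes

$$|q(x)-\sigma^2\lambda_x|\le C\sigma,\qquad x\ge1,$$

where $\lambda_x>0$ solves

$$\frac1{|T|}\sum_s\exp\Big(\tfrac12\lambda_x^2\,\nu(A_s\cap A_t)\Big)=e^x.$$

To this accuracy, the maximum depends only on the distribution of the overlap of two random sets.

**C. The exact constant in the law of the iterated logarithm.** Let $T=\{1,2,\dots\}$, let $\{f_n\}$ be a VC-subgraph class, and suppose that $\|f_n\|\to0$. Denote by $\gamma_k$ the number $\gamma(1)$ for the index set $\{n\ge k\}$. Then, with probability one,

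$$\limsup_{n\to\infty}\xi(n)=\lim_{k\to\infty}\gamma_k.\tag{23}$$

Indeed, the variables $M_k=\sup_{n\ge k}\xi(n)$ decrease to the left side. Put $\sigma_k=\sup_{n\ge k}\|f_n\|$, which tends to $0$. If ${\bf E}M_k<\infty$, then $|{\bf E}M_k-\gamma_k|\le C\sigma_k$ by (22), and ${\rm Var}\,M_k\le\sigma_k^2$. If ${\bf E}M_k=\infty$, then $\gamma_k=\infty$ and, by Gaussian concentration, $M_k=\infty$ almost surely.

In particular, (23) gives $\limsup W(1_{A_n})/a_n$ for every sequence of sets from a VC class and every normalization $a_n>0$ with $\nu(A_n)/a_n^2\to0$. This includes the Brownian sheet and its rectangular increments, in any dimension and along any sequence of rectangles.
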